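# Log-Determinant Sensor Selection for Steady State Kalman Filtering: Diminishing Returns up to a Factor 4n²

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-determinant of the steady state *a posteriori* error covariance of a Kalman filter is known not to be supermodular in the set of sensors. We ask how large the violation can be. For systems with $n$ states, controllable process noise and independent, nondegenerate sensor noises, we show that enlarging a detectable selection multiplies the marginal value of any other sensor by at most $4n^2$, whatever the dynamics and the noise levels. Stable systems come arbitrarily close to $4n(n-1)$. For stable systems and identical sensor costs, the greedy algorithm therefore achieves at least a fraction $1/(4n^2+1)$ of the optimal reduction in log-determinant, and we show that approximating this reduction within $n^{2-\epsilon}$ is NP-hard. For stable time-reversible systems with nonsingular process noise, the factor $4n^2$ improves to $2$, which is best possible. No bound in terms of $n$ holds for the trace, the largest eigenvalue, the *a priori* covariance, or correlated sensor noises.

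*Key words:* Sensor selection; Kalman filters; Approximate submodularity; Hankel operators; Hardness of approximation.

## 1 Introduction

A designer who can afford only a few sensors for a linear dynamical system will often add them one at a time, each time taking the one that most improves the Kalman filter. The standard justification for this rule is submodularity: a sensor should be worth less when more sensors are already present [9].

In [14], Zhang, Ayoub and Sundaram studied design-time selection for the steady state filter. They examined six metrics, namely the trace, log-determinant and largest eigenvalue of the *a priori* and *a posteriori* error covariances, and showed that none gives a submodular objective. One of their counterexamples stands out. A two-state system with independent sensor noises disposes of five metrics, but for the *a posteriori* log-determinant they use five states and correlated noises. This suggests asking whether that metric is different, and by how much it can violate diminishing returns when the noises are independent.

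In [13], the authors proved that minimizing the steady state trace admits no constant-factor approximation unless P = NP, and that greedy selection for the trace can be arbitrarily poor with three states. In [3,7], the authors obtained finite-horizon guarantees for the mean square error, and in [3] also for the worst-case error. These guarantees depend on the spectra of the covariance and information matrices. See [15] for a recent survey.

The log-determinant does give a submodular objective for a single measurement update [11,6], and for joint estimation of the initial state and all process noises over a finite horizon [12]. In both cases the sensors add to the information matrix of the whole quantity being estimated. In steady state filtering the past states are marginalized out, and that argument fails. To the best of our knowledge, no bound on the violation of diminishing returns that is independent of the system parameters was known for any of the six metrics.

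We make three contributions, all for the *a posteriori* log-determinant with independent sensor noises. First, we show that its best reduction under a cardinality constraint is NP-hard to approximate within $n^{2-\epsilon}$, even for stable systems (Theorem 1).

Second, we determine the worst violation of diminishing returns up to a factor $1+O(1/n)$. Under controllability and detectability it is at most $4n^2$ (Theorem 2), and it can approach $4n(n-1)$ (Theorem 3). For stable systems with nonsingular process noise, it is at most $2$ under time-reversibility, and there is no violation when the dynamics matrix is a multiple of the identity (Theorem 4).

Third, we deduce that greedy selection is a $(4n^2+1)$-approximation for stable systems, so it attains the best exponent possible in polynomial time unless P = NP. We also show that the other five metrics have unbounded violations with two states.

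Section 2 states the problem and Section 3 treats its complexity. Section 4 bounds the violation of diminishing returns, Section 5 applies the bounds to greedy selection, and Section 6 concludes.

### 1.1 Notation and Terminology

We write $\succeq$ for the semidefinite order and $\lambda_1(\cdot)$ for the largest eigenvalue. Mutual information is denoted by $\mathcal I(\cdot\,;\cdot)$, and logarithms are natural unless marked otherwise. The space $H^2$ consists of real power series in $z$ with square-summable coefficients, with the $\ell^2$ inner product.

## 2 Problem Formulation

The plant and the $q$ candidate sensors are

$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k], \tag{1}$$

where $x[k]\in\mathbb R^n$. The noises $w,v_1,\dots,v_q$ are mutually independent, white, zero-mean and Gaussian, with covariances $W\succeq0$ and $V_i\succ0$. We assume throughout that $(A,W^{1/2})$ is controllable, which holds if $W\succ0$.

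A selection $\mathcal S$ affects the filter through its information matrix $R(\mathcal S)=\sum_{i\in\mathcal S}C_i^TV_i^{-1}C_i$. Call $R\succeq0$ *admissible* if $(A,R^{1/2})$ is detectable. The steady state *a priori* and *a posteriori* error covariances satisfy

$$\Sigma=A\Sigma^*A^T+W,\qquad (\Sigma^*)^{-1}=\Sigma^{-1}+R. \tag{2}$$

**Lemma 1 ([1,14])** *For admissible $R$, (2) has a unique positive definite solution $\Sigma(R),\Sigma^*(R)$. Both matrices are nonincreasing in $R$ and nondecreasing in $W$, and $A\Sigma^*\Sigma^{-1}$ is stable.*

Let $F(R)=-\log\det\Sigma^*(R)$. The marginal value of sensor $i$ is $\Delta(i|\mathcal S)=F(R(\mathcal S\cup\{i\}))-F(R(\mathcal S))$.

**Definition 1 (Synergy Factor)** *The synergy factor $\kappa(A,W)$ is the least $\kappa$ such that*

$$F(R'+D)-F(R')\le\kappa\,\big(F(R+D)-F(R)\big)$$

*for all admissible $R\preceq R'$ and all $D\succeq0$.*

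Thus, for any collection of sensors, $\Delta(i|\mathcal S')\le\kappa\,\Delta(i|\mathcal S)$ whenever $\mathcal S\subseteq\mathcal S'$, $i\notin\mathcal S'$ and $R(\mathcal S)$ is admissible. The case $\kappa=1$ is submodularity. A change of state coordinates does not affect $\kappa$.

When $A$ is stable, every $R\succeq 0$ is admissible and we take $x$ to be stationary. We then define

$$f(\mathcal S)=\log\frac{\det\Sigma^*(0)}{\det\Sigma^*(R(\mathcal S))}=2\,\mathcal I\big(x[0];(y_i[k])_{i\in\mathcal S,\,k\le0}\big).$$

**Problem 1 (Log-Determinant Sensor Selection)** *Given (1) with $A$ stable and a budget $p$, maximize $f(\mathcal S)$ subject to $|\mathcal S|\le p$.*

## 3 Complexity of Log-Determinant Sensor Selection

Our reduction needs a signal that is strong at low frequencies, but whose noisy observation reveals almost nothing about the current state. We first build such a signal.

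### 3.1 Preliminary Results

**Lemma 2** *Let $a_1,\dots,a_N\in(0,1)$ be distinct, and let $u$ be scalar white Gaussian noise of unit variance. Define*

$$\zeta_j[k]=\sum_{t\ge0}a_j^t\,u[k+t],\qquad \Lambda=\operatorname{diag}(a_j),\qquad \Pi_{ij}=\frac1{1-a_ia_j}.$$

*Then $\zeta$ is the stationary state of a stable system (1) with $A=\Pi\Lambda\Pi^{-1}$ and $W=\Pi-A\Pi A^T$. The matrix $W$ has rank one, and $(A,W^{1/2})$ is controllable.*

**PROOF.** We have $\operatorname{Cov}(\zeta[k])=\Pi\succ0$ and $\mathbb E\,\zeta[k+t]\zeta[k]^T=\Pi\Lambda^t=A^t\Pi$ for $t\ge0$. Let $E=\Pi^{-1/2}\Lambda\Pi^{1/2}$. Since $\Pi-\Lambda\Pi\Lambda=\mathbf 1\mathbf 1^T$, the matrix $I-EE^T$ is positive semidefinite of rank one. The same is therefore true of $W=\Pi^{1/2}(I-E^TE)\Pi^{1/2}$. The controllability Gramian is $\Pi$. □

For $\alpha\in(0,1)$, let $B(z)=(z-\alpha)/(1-\alpha z)$. The Laguerre functions

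$$\varphi_j(z)=\frac{\sqrt{1-\alpha^2}}{1-\alpha z}\,B(z)^j,\qquad 0\le j<N,$$

form an orthonormal basis of $\mathcal L_{\alpha,N}=\{P(z)/(1-\alpha z)^N:\deg P<N\}$. The orthogonal complement of this space in $H^2$ is $B^NH^2$.

**Lemma 3** *Let $h\in H^2$ be bounded on the unit disk, and let $J_{ij}=\sum_{t\ge0}\langle\varphi_i,z^th\rangle\langle\varphi_j,z^th\rangle$. Then $\det J\ge h(\alpha)^{2N}$ and $\operatorname{trace}J\ge Nh(\alpha)^2$.*

**PROOF.** Let $T_h$ denote multiplication by $h$. Then $J$ is the Gram matrix of the vectors $T_h^*\varphi_i$. By Bessel's inequality, $J\succeq EE^T$ with $E_{ij}=\langle\varphi_i,h\varphi_j\rangle$. On the unit circle, $|B|=1$ and $|\varphi_0|^2$ is the Poisson kernel at $\alpha$. Hence $E_{ij}=h(\alpha)B(\alpha)^{j-i}$ for $j\ge i$. Since $B(\alpha)=0$, the matrix $E$ is triangular with diagonal entries $h(\alpha)$, and both claims follow. □

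The next result is a form of the strong Szegő theorem.

**Lemma 4 ([8])** *Let $g$ be a real rational function with no zeros or poles in the closed unit disk, with $\log g=\sum_{t\ge1}\chi_tz^t$. A stationary Gaussian process $y$ with spectral density $|g(e^{\mathrm i\omega})|^2$ satisfies $2\,\mathcal I\big((y[k])_{k\le0};(y[k])_{k\ge1}\big)=\sum_{t\ge1}t\chi_t^2$.*

Fix $\delta\in(0,1)$, and set $a_j=1-2^{-j-1}$ and $\beta_j=a_j-\delta(1-a_j)$. Define $g$, $h$ and $c\in\mathbb R^N$ by

$$g(z)=\prod_{j=1}^N\frac{1-\beta_jz}{1-a_jz}=1+zh(z),\qquad h(z)=\sum_{j=1}^N\frac{c_j}{1-a_jz}. \tag{3}$$

With $\zeta$ as in Lemma 2, let $s[k]=c^T\zeta[k]=\sum_{t\ge0}h_tu[k+t]$, where $h_t$ are the Taylor coefficients of $h$.

**Lemma 5** *We have $h(a_N)\ge2^{N\delta/3}-1$. Moreover, if $v$ is independent white Gaussian noise of unit variance, then*

$$2\,\mathcal I\big(\zeta[0];(s[k]+v[k])_{k\le0}\big)\le4N\delta^2.$$

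**PROOF.** Let $\alpha=a_N$. Since $1-a_j\alpha\le(1+\alpha)(1-a_j)$, each factor of $g(\alpha)$ is at least $1+\delta\alpha/(1+\alpha)\ge1+\delta/3\ge2^{\delta/3}$. The first claim follows from $h(\alpha)\ge g(\alpha)-1$.

The coefficients of $\log g$ satisfy $t\chi_t=\sum_{j=1}^N(a_j^t-\beta_j^t)\ge0$. By convexity of $a\mapsto a^t$,

$$a_j^t-\beta_j^t\le\delta(1-a_j)\,t\,a_j^{t-1}\le2\delta\,(a_{j+1}^t-a_j^t).$$

Summing over $j$ gives $t\chi_t\le2\delta$. Hence $\sum_tt\chi_t^2\le2\delta\log g(1)=2\delta N\log(1+\delta)\le2N\delta^2$.

The process $y'[k]=s[k]+u[k-1]$ has spectral density $|g|^2$. Since $1/g$ is analytic on the closed disk, $(y'[k])_{k\ge1}$ generates the same $\sigma$-field $\mathcal F$ as $(u[k])_{k\ge0}$. By Lemma 4, $2\,\mathcal I(\mathcal F;(y'[k])_{k\le0})\le2N\delta^2$.

Now restrict to a window $-T\le k\le0$. Let $P$ be the covariance of $\mathbb E[s|\mathcal F]$, and let $Q$ and $Q'$ be the conditional covariances of $s+v$ and $y'$ given $\mathcal F$. Both are positive definite, and $Q'\preceq2(\operatorname{Cov}(s|\mathcal F)+I)=2Q$. Therefore

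$$2\,\mathcal I(\mathcal F;s+v)=\log\det(I+Q^{-1}P)\le2\log\det(I+Q'^{-1}P)=4\,\mathcal I(\mathcal F;y')\le4N\delta^2.$$

Let $T\to\infty$, and note that $\zeta[0]$ is $\mathcal F$-measurable. □

### 3.2 Hardness of Approximation

We reduce from exact cover by 3-sets (X3C), which is NP-complete [4]. Given a set $U$ of $3\tau$ elements and triples $T_1,T_2,\ldots\subseteq U$, it asks whether some $\tau$ triples cover $U$. The idea of using an exact cover to cancel interfering signals is from [13]. The additional difficulty here is that information about the interfering signals also counts toward $f$.

**Theorem 1** *Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for Problem 1 always returns a selection of value at least $n^{-(2-\epsilon)}$ times the optimum. This holds even for scalar sensors and $W\succ0$.*

**PROOF.** Fix an integer $K\ge4/\epsilon$. Given an X3C instance, set

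$$m=3\tau+1,\qquad N=m^K,\qquad L=\lceil\log_2(4mN)\rceil,\qquad\delta=3L/N,\qquad\alpha=a_N.$$

We may assume that $m$ exceeds any given constant, so that $\delta<1$.

*The instance.* Take $m$ independent copies of $(u,\zeta,s)$, indexed by $\{0\}\cup U$. Let $\boldsymbol\zeta$ collect their states, and let $\mathbf s[k]\in\mathbb R^m$ collect their signals. Add $N$ states that record the signal $s_0$:

$$\xi_1[k+1]=\alpha\xi_1[k]+s_0[k],\qquad\xi_{j+1}[k+1]=\alpha\xi_{j+1}[k]+\xi_j[k]. \tag{4}$$

The state $x=(\boldsymbol\zeta,\xi)$ obeys a stable system of dimension $n=(m+1)N$. The sensors are $y_i=d_i^T\mathbf s+v_i$, with noise variance $2m$ and

$$d_0=(1/N,\mathbf 1_U),\qquad d_i=(0,\mathbf 1_{T_i})\quad(i\ge1).$$

The budget is $p=\tau+1$. All data are rational and computable in polynomial time.

The transfer functions $z^{j-1}/(1-\alpha z)^j$ in (4) form a basis of $\mathcal L_{\alpha,N}$. Hence $\xi[0]$ is an invertible linear image of the vector $\bar\xi$ with entries $\bar\xi_j=\sum_t\varphi_{j,t}\,s_0[-1-t]$, where $\varphi_{j,t}$ are the coefficients of $\varphi_j$. The coefficient of $u_0[-1-r]$ in $\bar\xi_j$ is $\langle\varphi_j,z^rh\rangle$. Conditioned on all the noises $u$ at times $k\ge0$, which determine $\boldsymbol\zeta[0]$, the covariance of $\bar\xi$ is therefore $J$. Lemmas 3 and 5 give

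$$\det\operatorname{Cov}(\bar\xi)\ge\det J\ge(2^L-1)^{2N}\ge(3mN)^{2N}. \tag{5}$$

In particular $\operatorname{Cov}(x[0])\succ0$, so the controllability assumption holds.

*Selections that encode a cover.* Suppose $\mathcal S$ consists of sensor $0$ and an exact cover. Then $N(y_0-\sum_{i\in\mathcal S\setminus\{0\}}y_i)$ equals $s_0$ plus white noise of variance $2m(\tau+1)N^2\le2m^2N^2$. Feed this sequence into (4) in place of $s_0$ to obtain an estimate $\hat\xi$. Since the $\varphi_j$ are orthonormal, the resulting error in $\bar\xi$ has covariance at most $2m^2N^2I$. By (5),

$$f(\mathcal S)\ge\log\frac{\det\operatorname{Cov}(\xi[0])}{\det\operatorname{Cov}(\xi[0]-\hat\xi[0])}\ge N\log\tfrac92. \tag{6}$$

*All other selections.* Let $\mathcal S$ be any other selection with $|\mathcal S|\le p$, and let $y$ denote its measurements at times $k\le0$. By the chain rule,

$$f(\mathcal S)=2\,\mathcal I(\boldsymbol\zeta[0];y)+2\,\mathcal I(\xi[0];y\mid\boldsymbol\zeta[0]).$$

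We have $\sum_{i\in\mathcal S}\|d_i\|^2\le2m$. Thus $y$ can be simulated from observations of all $m$ signals in independent unit noises, by forming linear combinations and adding further independent noise. By Lemma 5, the first term is at most $4mN\delta^2=36mL^2/N$.

For the second term, let $P$ be the orthogonal projection onto $\operatorname{span}\{d_i:i\in\mathcal S\}$, and let $\mathbf e_0$ be the unit vector of coordinate $0$. If $0\notin\mathcal S$, then $P\mathbf e_0=0$. Otherwise some element of $U$ is left uncovered. For every vector in the span, the coordinate of that element is $N$ times coordinate $0$. In both cases $\|P\mathbf e_0\|\le1/N$.

The components of $\tilde{\mathbf s}=\mathbf s-\mathbb E[\mathbf s|\boldsymbol\zeta[0]]$ are independent and identically distributed Gaussian processes. Hence $(I-P)\tilde{\mathbf s}$ is independent of $(\boldsymbol\zeta[0],P\tilde{\mathbf s},y)$. Its contribution to $\xi[0]$ has covariance $(1-\|P\mathbf e_0\|^2)\operatorname{Cov}(\xi[0]|\boldsymbol\zeta[0])$. The second term is thus at most $-N\log(1-N^{-2})\le2/N$, and

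$$f(\mathcal S)\le(36mL^2+2)/N. \tag{7}$$

*Making $W$ nonsingular.* Replace $W$ by $W+\mu I$. The state covariance changes from $\Omega$ to $\Omega+\mu\Omega_1$, and the error covariance in (6) changes from $E$ to $E+\mu E_1$. These four matrices solve Lyapunov equations with rational data, and do not depend on the choice of cover. By Lemma 1, every $f(\mathcal S)$ increases by at most $\mu\operatorname{trace}(\Omega^{-1}\Omega_1)$. The bound (6) decreases by at most $\mu\operatorname{trace}(E^{-1}E_1)$. We can compute in polynomial time a rational $\mu>0$ that makes both changes at most $1/N$.

Selections that encode a cover now have value at least $N$, and all others have value at most $39mL^2/N$. The ratio is $m^{2K-1}/(39L^2)$, with $L=O(\log m)$. For large $m$ it exceeds $4m^{2K-2}\ge n^{2-\epsilon}$. An algorithm with the stated guarantee would therefore output an exact cover whenever one exists. □

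## 4 Bounds on the Synergy Factor

For admissible $R$, define

$$\Gamma=\Sigma^*A^T\Sigma^{-1},\qquad \Xi=\Sigma^*-\Gamma\Sigma\Gamma^T\succeq0,$$

$$G(R)=\sum_{t\ge0}\Gamma^t\Sigma^*(\Gamma^T)^t,\qquad M(R)=\sum_{t\ge0}\Gamma^t\,\Xi\,(\Gamma^T)^t. \tag{8}$$

The series converge because $\Gamma^T$ is similar to $A\Sigma^*\Sigma^{-1}$. Since $\Sigma\succeq\Sigma^*$, we have $\Sigma^*\succeq\Gamma\Sigma^*\Gamma^T+\Xi$, and iterating gives $M\preceq\Sigma^*$.

**Lemma 6** *For $D\succeq0$, $\frac{d}{ds}F(R+sD)=\operatorname{trace}(G(R+sD)D)$. Consequently, $\kappa(A,W)$ is the least $\kappa$ such that $G(R')\preceq\kappa G(R)$ for all admissible $R\preceq R'$.*

**PROOF.** The matrix $Y=(\Sigma^*)^{-1}$ satisfies $Y-(AY^{-1}A^T+W)^{-1}=R$. The derivative of the left side in $Y$ is $H\mapsto H-\Gamma^TH\Gamma$, which is invertible. By the implicit function theorem, $Y$ is smooth in $(R,W)$, and its derivative in the direction $D$ of $R$ is $\sum_t(\Gamma^T)^tD\Gamma^t$. Since $F=\log\det Y$, the formula follows. For the second claim, integrate over $s\in[0,1]$ for one implication, and take $D=s\,cc^T$ with $s\to0$ for the other. □

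The matrix $G(R)$ need not decrease with $R$, so we compare it with quantities that do. Start (1) from $x[-T]\sim\mathcal N(0,\Sigma(R))$, and measure at times $-T,\dots,0$ with information matrix $R$. Let $e_t$ be the error in estimating $x[-t]$ from all these measurements. The filter is in steady state throughout, so the Rauch–Tung–Striebel smoother [10] gives

$$e_0\sim\mathcal N(0,\Sigma^*),\qquad e_{t+1}=\Gamma e_t+\bar w_t\quad(0\le t<T), \tag{9}$$

where the $\bar w_t\sim\mathcal N(0,\Xi)$ are independent of each other and of $e_0$. For stable $A$, (9) also describes the errors given the entire past.

**Lemma 7** *For each $T$, $\operatorname{Cov}(e_0,\dots,e_T)$ is nonincreasing in $R$. So is $M(R)$.*

**PROOF.** The trajectory is a fixed linear image $\Psi\theta$ of the vector $\theta$ formed by $x[-T]$ and the normalized process noises. The posterior information matrix of $\theta$ is $\operatorname{diag}(\Sigma(R)^{-1},I)+\Psi^T(I\otimes R)\Psi$, which is nondecreasing in $R$ by Lemma 1. Finally, $M=\lim_{T\to\infty}\operatorname{Cov}(e_T)$. □

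### 4.1 Upper Bound for General Systems

**Theorem 2** *Let $(A,W^{1/2})$ be controllable, with $A$ not necessarily stable, and let $\nu=\min\{n,1+\operatorname{rank}A\}$. Then $\kappa(A,W)\le4\nu^2\le4n^2$.*

**PROOF.** Fix $c\in\mathbb R^n$. Let $K_T$ be the covariance matrix of $(c^Te_0,\dots,c^Te_T)$, and put $\psi(R)=\sup_T\lambda_1(K_T)$. By Lemma 7, $\psi$ is nonincreasing. We will show that

$$\frac1\nu\,c^TG(R)c\;\le\;\psi(R)\;\le\;4\nu\,c^TG(R)c. \tag{10}$$

For $R\preceq R'$, this gives $c^TG(R')c\le\nu\psi(R')\le\nu\psi(R)\le4\nu^2c^TG(R)c$, and Lemma 6 completes the proof.

Let $O$ be the matrix with rows $c^T\Gamma^t$ for $t\ge0$, and let $O_T$ consist of its first $T+1$ rows. Then $\operatorname{rank}O\le\nu$ and $c^TGc=\operatorname{trace}(O\Sigma^*O^T)$. By (9), $O_T\Sigma^*O_T^T\preceq K_T$. Hence $\operatorname{trace}(O_T\Sigma^*O_T^T)\le\nu\psi(R)$, which proves the left inequality in (10).

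For the right inequality, put $h_t=c^T\Gamma^t\Xi^{1/2}$. By (9), for $t\ge s$,

$$\operatorname{Cov}(e_t,e_s)=\Gamma^{t-s}M+\Gamma^t(\Sigma^*-M)(\Gamma^T)^s.$$

Thus $K_T$ is the sum of $O_T(\Sigma^*-M)O_T^T\succeq0$ and a symmetric Toeplitz matrix with entries $\sum_jh_{j+|t-s|}h_j^T$. The absolute row sums of the Toeplitz matrix are at most $(\sum_t\|h_t\|)^2$. Therefore

$$\psi(R)\le\Big(\sum_t\|h_t\|\Big)^2+\operatorname{trace}\big(O(\Sigma^*-M)O^T\big). \tag{11}$$

We bound the sum by the Hankel operator argument of [2]; see also [5]. The block Hankel matrix $\mathcal H=(h_{s+t})_{s,t\ge0}$ satisfies $\mathcal H\mathcal H^T=OMO^T$, so its rank is at most $\nu$. Its nuclear norm therefore satisfies $\|\mathcal H\|_*^2\le\nu\operatorname{trace}(OMO^T)$.

Pair row $t$ of $\mathcal H$ with a unit vector supported on block column $t$ and aligned with $h_{2t}$. These unit vectors are orthonormal, so $\sum_t\|h_{2t}\|\le\|\mathcal H\|_*$. Using block column $t+1$ instead gives $\sum_t\|h_{2t+1}\|\le\|\mathcal H\|_*$. Substituting into (11),

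$$\psi(R)\le4\nu\operatorname{trace}(OMO^T)+\operatorname{trace}\big(O(\Sigma^*-M)O^T\big)\le4\nu\,c^TGc.\qquad\square$$

### 4.2 Tightness of the Upper Bound

Widely separated real poles are the classical way to approach equality in the Hankel bound. We show that one further sensor then brings the same system close to the other extreme of (10).

**Theorem 3** *For every $n\ge2$ and $\kappa'<4n(n-1)$, there is a stable system with $n$ states, $W\succ0$ and two scalar sensors such that $\Delta(1|\{2\})>\kappa'\Delta(1|\emptyset)>0$.*

**PROOF.** Take the system of Lemma 2 with $N=n$ and $a_j=1-\eta^j$, where $\eta>0$ is small. Let $c_j=1-a_j^2$. At $R=0$ we have $\Sigma=\Sigma^*=\Pi$ and $\Gamma=\Lambda$, so

$$c^TG(0)c=\sum_{i,j}\frac{(1-a_i^2)(1-a_j^2)}{(1-a_ia_j)^2}\longrightarrow n\qquad(\eta\to0). \tag{12}$$

Indeed, the diagonal terms equal $1$ and the others are at most $4\eta^{|i-j|}$.

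Write $W=bb^T$ and $w[k]=b\,\hat w[k]$, and identify $\hat w[-1-t]$ with $z^t\in H^2$. For $d\in\mathbb R^n$, the variable $d^Tx[-t]$ then corresponds to $z^th_d$, where $h_d(z)=d^T(I-zA)^{-1}b$. By controllability, $h_d$ ranges over all of

$$\mathcal K=\Big\{P(z)\big/\textstyle\prod_j(1-a_jz):\deg P<n\Big\}.$$

Computing the spectral density of $c^Tx$ at frequency zero from both $\hat w$ and $u$ gives

$$h_c(1)^2=\Big(\sum_j\frac{c_j}{1-a_j}\Big)^2=\Big(\sum_j(1+a_j)\Big)^2\longrightarrow4n^2. \tag{13}$$

Fix $\alpha\in(0,1)$. Choose $d$ with $h_d=(z-\alpha)^{n-1}/\prod_j(1-a_jz)$, and let $R=r\,dd^T$. The closed span of $\{z^th_d\}_{t\ge0}$ is $B^{n-1}H^2$, the orthogonal complement of $\mathcal L=\mathcal L_{\alpha,n-1}$.

For $X\in H^2$, the variance of $X$ given the measurements is the infimum of $\|X-\sum_t\lambda_tz^th_d\|^2+\|\lambda\|^2/r$ over finite sequences $\lambda$. As $r\to\infty$, it decreases to $\|P_{\mathcal L}X\|^2$, where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$.

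The only elements of $\mathcal K$ in $B^{n-1}H^2$ are multiples of $h_d$, so $P_{\mathcal L}\mathcal K=\mathcal L$. For each $t$, choose $d_t$ with $P_{\mathcal L}h_{d_t}=P_{\mathcal L}z^th_c$. By (9),

$$c^T\Gamma^t\Sigma^*(\Gamma^T)^tc=\operatorname{Var}\big(\mathbb E[c^Te_t|e_0]\big)\ge\operatorname{Var}(c^Te_t)-\operatorname{Var}(c^Te_t-d_t^Te_0).$$

The right side tends to $\|P_{\mathcal L}z^th_c\|^2$. Fatou's lemma and Lemma 3 give

$$\liminf_{r\to\infty}c^TG(r\,dd^T)c\ge\sum_t\|P_{\mathcal L}z^th_c\|^2\ge(n-1)\,h_c(\alpha)^2.$$

Choose $\eta$ small, then $\alpha$ close to $1$, then $r$ large. By (12) and (13), we obtain $c^TG(r\,dd^T)c>\kappa'c^TG(0)c$. By continuity, this strict inequality persists when a small multiple of $I$ is added to $W$. Finally, give sensor 2 the information matrix $r\,dd^T$ and sensor 1 the information matrix $s\,cc^T$, with $s>0$ small, and apply Lemma 6. □

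### 4.3 Dimension-Free Bounds

For stable $A$ and $W\succ0$, the stationary state process is time-reversible exactly when $AW$ is symmetric. This includes symmetric diffusion dynamics driven by isotropic noise.

**Theorem 4** *Let $A$ be stable and $W\succ0$.*

*(a) $\kappa(A,W)\le\lambda_1(W^{-1}\Sigma(0))$.*

*(b) If $AW$ is symmetric, then $\kappa(A,W)\le2$. The constant $2$ cannot be lowered, even for $n=2$.*

*(c) If $A=aI$, then $\kappa(A,W)=1$.*

**PROOF.** Change coordinates so that $W=I$, and put $Y=(\Sigma^*)^{-1}$ and $Z=Y+A^TA$. The matrix inversion lemma gives

$$\Sigma^{-1}=I-AZ^{-1}A^T,\qquad\Gamma=Z^{-1}A^T,\qquad\Xi=Z^{-1}.$$

(a) We have $Y\preceq Z\preceq\big(1+\lambda_1(A\Sigma^*A^T)\big)Y\preceq\lambda_1(\Sigma(0))\,Y$. By (8), $M\preceq G\preceq\lambda_1(\Sigma(0))\,M$. Now apply Lemmas 6 and 7.

(b) Here $A$ is symmetric, and (2) becomes $Z+AZ^{-1}A=I+A^2+R$. Since $Y\succeq\Sigma(0)^{-1}=I-A^2$, we have $Z\succeq I$. Let $\hat Y=Z-AZ^{-1}A$. Then

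$$\hat Y-Y=A(I-Z^{-1})A\succeq0,\qquad2Y-\hat Y=I-A^2+R\succeq0.$$

Hence $\hat G=\sum_t\Gamma^t\hat Y^{-1}(\Gamma^T)^t$ satisfies $\hat G\preceq G\preceq2\hat G$. It suffices to show that $\hat G$ is nonincreasing in $R$.

The symmetric matrix $S=Z^{-1/2}AZ^{-1/2}$ is similar to $\Gamma$, and $\hat G=Z^{-1/2}(I-S^2)^{-2}Z^{-1/2}$. For each $\omega$, the matrix

$$\Phi_R(\omega)=(I+A^2+R-2A\cos\omega)^{-1}=Z^{-1/2}(I+S^2-2S\cos\omega)^{-1}Z^{-1/2}$$

is nonincreasing in $R$. Applying the identity

$$\frac1{(1-\gamma^2)^2}=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+\gamma^2-2\gamma\cos\omega}+\frac1{4(1-\gamma)^2}+\frac1{4(1+\gamma)^2}$$

to the eigenvalues of $S$ gives

$$\hat G=\frac1{4\pi}\int_{-\pi}^\pi\Phi_R(\omega)\,d\omega+\frac14\Phi_R(0)+\frac14\Phi_R(\pi).$$

This proves $\kappa\le2$.

For sharpness, take $A=\operatorname{diag}(a_1,a_2)$ with $0<a_2<a_1<1$. Let $e=(\sqrt{1-\eta},\sqrt\eta)^T$ with $\eta\in(0,1)$, and let $R=r\,dd^T$ with $0\ne d\perp e$. Write $m_j=e^TA^je$. As $r\to\infty$, (2) shows that $\Sigma^*\to\sigma ee^T$, where $\sigma>0$ solves

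$$(m_2-m_1^2)\sigma^2+(1-m_2)\sigma=1.$$

The limit of $\Gamma$ has eigenvector $e$ with eigenvalue $\gamma=\sigma m_1/(1+\sigma m_2)$. Also $G(0)=(I-A^2)^{-2}$. Using $c=(I-A^2)^2e$ in Lemma 6, together with Fatou's lemma, we get

$$\kappa\ge\frac{\sigma}{1-\gamma^2}\,e^T(I-A^2)^2e.$$

Let $a_1\to1$, so that $m_1\to1-\eta(1-a_2)$ and $m_2\to1-\eta(1-a_2^2)$. Then let $\eta\to0$. We find $\sigma^2\eta(1-a_2)^2\to1$ and $\sigma(1-\gamma)\to1$, so the lower bound tends to $(1+a_2)^2/2$. This tends to $2$ as $a_2\to1$.

(c) Now $\Gamma=S=aZ^{-1}$ and $Y=Z(I-a\Gamma)$. Thus $G=Z^{-1}(I-a\Gamma)^{-1}(I-\Gamma^2)^{-1}$. Expanding the Poisson kernels in Fourier series gives

$$G=\frac1{4\pi}\int_{-\pi}^\pi\Phi_R(\omega)\Big(1+\frac{1-a^2}{1+a^2-2a\cos\omega}\Big)d\omega,$$

which is nonincreasing in $R$. □

**Remark 1** *For $W=I$ and normal $A$ with spectral radius $\rho$, the bound in (a) is $1/(1-\rho^2)$. The same constant bounds the worst-to-best ratio of the a priori trace in [14, Corollary 1]. The bound in (b) remains equal to $2$ as $\rho\to1$. Part (c) provides a condition for exact submodularity, as requested in the conclusion of [14].*

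## 5 Greedy Algorithms

### 5.1 Performance Guarantees

We use the *a posteriori* greedy algorithm of [14] with the log-determinant in place of the trace. Starting from $\mathcal S_0=\emptyset$, it forms $\mathcal S_{\ell+1}$ by adding a sensor that maximizes $\Delta(i|\mathcal S_\ell)$. Choosing $p$ sensors takes at most $pq$ Riccati solutions.

**Corollary 1** *Let $f_{\rm opt}$ be the optimal value of Problem 1, and let $\kappa=\kappa(A,W)$. Then $f(\mathcal S_\ell)\ge(1-e^{-\ell/(\kappa p)})f_{\rm opt}$ for $\ell\le q$. In particular,*

$$f(\mathcal S_p)\ge\frac{f_{\rm opt}}{4\nu^2+1}\ge\frac{f_{\rm opt}}{4n^2+1}.$$

*If $W\succ0$ and $AW$ is symmetric, then $f(\mathcal S_p)\ge(1-e^{-1/2})f_{\rm opt}$.*

**PROOF.** We follow the standard argument [9,3]. Add the members of an optimal set to $\mathcal S_\ell$ one at a time. By Definition 1, each addition gains at most $\kappa\max_i\Delta(i|\mathcal S_\ell)$. Hence

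$$f_{\rm opt}-f(\mathcal S_\ell)\le\kappa p\,\big(f(\mathcal S_{\ell+1})-f(\mathcal S_\ell)\big).$$

Each step therefore multiplies the remaining gap by at most $1-1/(\kappa p)$. The particular cases follow from Theorems 2 and 4 and the inequality $1-e^{-1/\kappa}\ge1/(\kappa+1)$. □

**Remark 2** *By Theorem 1, no polynomial-time algorithm improves the exponent $2$ unless P = NP. For unstable $A$, the corollary's general bounds still hold if a detectable set of sensors is installed beforehand and $f$ measures the improvement over that set.*

### 5.2 Lack of Bounds for the Other Cost Functions

The following elementary examples show that Theorem 2 is specific to the *a posteriori* log-determinant with independent noises. All sensor noises have unit variance, and all the systems are stable and time-reversible.

**Example 1 (A priori metrics)** Let $A=\operatorname{diag}(\frac12,0)$ and $W=I$. Sensor 1 measures $x_2$ and sensor 2 measures $x_1+x_2$. For every selection, $\Sigma=\operatorname{diag}(1+\Sigma^*_{11}/4,\,1)$. Sensor 1 alone leaves $\Sigma$ unchanged. Added to sensor 2, it lowers the variance of the effective noise on $x_1$ from $2$ to $3/2$. This strictly decreases the trace, log-determinant and largest eigenvalue of $\Sigma$.

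**Example 2 (Other a posteriori metrics)** Let $A=0$. With $W=I$ and sensors measuring $x_1$ and $x_2$, neither sensor alone changes $\lambda_1(\Sigma^*)$, but together they halve it. With $W=\operatorname{diag}(1,\eta)$, let sensor 1 measure $x_2/\sqrt\eta$ and sensor 2 measure $x_1+x_2/\sqrt\eta$. Sensor 1 alone lowers the trace by $\eta/2$. Added to sensor 2, it lowers the trace by at least $\frac23-\frac35=\frac1{15}$, for every $\eta>0$.

**Example 3 (Correlated noises)** Let $n=1$, $A=0$ and $W=1$, with $y_1=v_1$ and $y_2=x+v_2$. If $v_1$ and $v_2$ have correlation $\frac12$, then $\Delta(1|\emptyset)=0<\Delta(1|\{2\})$.

## 6 Conclusion

Among the six steady state metrics considered in [14], the *a posteriori* log-determinant is the only one whose violation of diminishing returns is bounded in terms of the state dimension. Under controllability, detectability and independent sensor noises, the worst factor lies between $4n(n-1)$ and $4n^2$. For stable time-reversible systems with $W\succ0$ and $n\ge2$, it is exactly $2$. The resulting greedy guarantee for stable systems has the optimal exponent unless P = NP. These guarantees concern the reduction in log-determinant and give no approximation ratio for the trace. The exact worst factor for each $n\ge2$ remains open, as does the best polynomial-time approximation ratio for reversible systems.
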